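# Short proofs of the statistical mechanical mapping for quantum codes with correlated Pauli noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chubb and Flammia attach a disordered spin model to any stabiliser or subsystem code under correlated Pauli noise. Under the Nishimori conditions its partition functions are the error class probabilities, up to a constant if the generators are redundant. For code families with a fixed number $K$ of logical classes, the free energy cost of logical operators then detects the regimes below and above threshold. We give short, self-contained proofs of both statements. For the first, we shorten the original Fourier argument to one substitution and one sum. For the second, we replace the separate arguments for each regime and each direction by the single bound $1/P\le\langle W\rangle\le 1+K(1-P)$. Here $P$ is the optimal success probability, and $W$ is a sum of truncated Boltzmann factors.

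---

An optimal decoder for a stabiliser code compares the probabilities of entire classes of errors. Dennis, Kitaev, Landahl and Preskill [1] recognised that, for the toric code, these probabilities are partition functions of a disordered magnet on its Nishimori line [2]. A similar link for classical codes goes back to Sourlas [3]. The mapping was later adapted to other codes and other independent noise models [4–6].

Chubb and Flammia [7] extended it to all stabiliser and subsystem codes with correlated Pauli noise. Their *fundamental theorem* (Theorem 2 of Ref. [7]) identifies partition functions with class probabilities. Their Lemmas 1 and 2, which build on Refs. [5, 8], turn this identity into the statement that the threshold is a phase transition. Most of the proof effort lies in this second step.

### Summary of main results

We prove both steps at full strength, without using any result of Ref. [7].

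Theorem 1 is the fundamental theorem, for any qudit dimension and any factored Pauli noise model under the Nishimori conditions. The original argument evaluates the Gibbs weight of a reference state, establishes a gauge symmetry, and uses that symmetry to trade spin configurations for disorder configurations. We evaluate every Gibbs weight directly, so neither the reference state nor the symmetry is needed. Vanishing probabilities and redundant generators are covered too. This part shortens the original calculation and does not introduce a new method. Its remaining ingredient, character orthogonality, is itself a special case of the theorem.

The larger simplification is in the second step. Theorem 2 bounds one observable of the spin model above and below in terms of the optimal success probability, at every system size. The two bounds meet both at perfect decoding and at blind guessing. For families with a fixed number of logical classes, Theorem 3 reads off from them all four implications of Lemma 2 of Ref. [7], together with its Lemma 1. As in Ref. [7], phases are defined by the free energy cost of logical operators. We make no claim about singularities of the bulk free energy.

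Section I fixes notation, and Section II proves the fundamental theorem. Section III treats the threshold and compares our argument with earlier ones.

## I. Preliminaries

Let $\mathcal P^n\cong\mathbb Z_d^{2n}$ be the abelian group of Paulis modulo phase on $n$ qudits of dimension $d\ge2$. For a set of sites $R$, write $\mathcal P_R$ for the subgroup supported on $R$, and $E_R$ for the restriction of $E$ to $R$.

The scalar commutator, defined by $AB=[\![A,B]\!]BA$, is multiplicative in each argument. It obeys the orthogonality relation

$$
\frac1{|\mathcal P_R|}\sum_{\sigma\in\mathcal P_R}[\![\sigma,F]\!]=\delta_{F_R,I}.\tag{1}
$$

Indeed, if $F_R=I$ then every term is $1$. Otherwise some $\sigma_0\in\{X_i,Z_i:i\in R\}$ has $[\![\sigma_0,F]\!]\ne1$. Relabelling $\sigma\to\sigma_0\sigma$ multiplies the sum by this number, so the sum is zero.

### A. Codes and decoding

Let $\{S_k\}_k$ generate $\mathcal G\le\mathcal P^n$, the stabiliser group of a stabiliser code or the gauge group of a subsystem code. Let $\mathcal N\supseteq\mathcal G$ consist of the Paulis that commute with every stabiliser. *Syndromes* correspond to cosets of $\mathcal N$, and *error classes* are the cosets $\overline E=E\mathcal G$.

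Put $K=|\mathcal N/\mathcal G|$, and choose coset representatives $L_0=I,L_1,\dots,L_{K-1}$, the *logical operators*. If $E$ has syndrome $s$, then the $K$ classes $\overline{EL_m}$ partition the errors with that syndrome. Any error distribution therefore satisfies

$$
\sum_m\Pr(\overline{EL_m})=\Pr(s).\tag{2}
$$

Given $s$, the maximum likelihood decoder selects a most probable class with that syndrome, breaking ties by a fixed rule. It succeeds if the error lies in this class. Writing $z_s$ for the probability of the selected class, the success probability is

$$
P=\sum_s z_s.\tag{3}
$$

Sums over $s$ are restricted to $\Pr(s)>0$.

### B. Correlated noise

Definitions 1–3 are those of Ref. [7].

**Definition 1** (Factored noise). A noise model is *factored* if

$$
\Pr(E)=\prod_j\phi_j(E_{R_j})
$$

for some regions $R_j$, which may overlap, and functions $\phi_j:\mathcal P_{R_j}\to[0,\infty)$.

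Every Pauli noise model has this form, since one region may contain all sites.

## II. The statistical mechanical mapping

### A. Spin model and Nishimori conditions

Each generator $S_k$ carries a spin $c_k\in\mathbb Z_{d_k}$, where $d_k$ is either $d$ or the order of $S_k$. The map $\vec c\mapsto S^{\vec c}:=\prod_kS_k^{c_k}$ is a homomorphism onto $\mathcal G$. Let $\kappa$ be the size of its kernel. We call the generators *independent* if $\kappa=1$.

**Definition 2** (Hamiltonian). Given couplings $J_j$ and a quenched disorder $E\in\mathcal P^n$, set

$$
H_E(\vec c)=-\sum_j\sum_{\sigma\in\mathcal P_{R_j}}J_j(\sigma)\,[\![\sigma,ES^{\vec c}]\!],
\qquad
Z_E=\sum_{\vec c}e^{-\beta H_E(\vec c)}.\tag{4}
$$

**Definition 3** (Nishimori conditions). The couplings and the inverse temperature $\beta>0$ are matched to the noise by

$$
\beta J_j(\sigma)=\frac1{|\mathcal P_{R_j}|}\sum_{\tau\in\mathcal P_{R_j}}\log\phi_j(\tau)\,[\![\sigma,\tau^{-1}]\!].\tag{5}
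$$

If some factor has a zero, the Gibbs weights $e^{-\beta H_E(\vec c)}$ are defined by replacing each $\phi_j$ with $\phi_j+\eta$ and letting $\eta\downarrow0$. The proof below shows that this limit exists. It also shows that $H_E$ is real, although the couplings can be complex when $d>2$.

### B. The fundamental theorem

**Theorem 1** (Fundamental theorem [7]). *For any stabiliser or subsystem code with factored Pauli noise, the Nishimori conditions imply*

$$
Z_E=\kappa\Pr(\overline E)\qquad\text{for all }E\in\mathcal P^n.
$$

*In particular, $Z_E=\Pr(\overline E)$ for independent generators.*

*Proof.* Put $F=ES^{\vec c}$ and substitute Eq. (5) into Eq. (4). By Eq. (1),

$$
-\beta H_E(\vec c)
=\sum_{j}\sum_{\tau\in\mathcal P_{R_j}}\log\phi_j(\tau)\,
\underbrace{\frac1{|\mathcal P_{R_j}|}\sum_{\sigma\in\mathcal P_{R_j}}[\![\sigma,\tau^{-1}F]\!]}_{1\text{ if }\tau=F_{R_j},\ 0\text{ otherwise}}
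=\log\prod_j\phi_j(F_{R_j}).
$$

So the Gibbs weight of $\vec c$ is $\Pr(F)$. If factors vanish, the same line gives the weight $\prod_j(\phi_j(F_{R_j})+\eta)\to\Pr(F)$. As $\vec c$ varies, $F$ takes each value in $\overline E$ exactly $\kappa$ times. ∎

The normalisation $\kappa=1$ is implicit in Ref. [7]. In general the constant is needed: keeping all stars and plaquettes of the qubit toric code gives $\kappa=4$. It cancels from everything that follows.

The formula for a general Gibbs weight is also noted in Ref. [7], after the theorem, in the discussion of the noise Hamiltonian. Starting from it is what makes the other steps unnecessary.

### C. Example: The trivial code

This example, which is not used later, shows that every proof of Theorem 1 also proves orthogonality. Take no generators and a single region containing all sites. Let $M(F)$ be the left side of Eq. (1), which is real by the symmetry $\sigma\to\sigma^{-1}$. Theorem 1 says that

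$$
\sum_\tau M(\tau^{-1}E)f(\tau)=f(E)
$$

whenever $f$ is the logarithm of a strictly positive distribution. The uniform distribution gives a non-zero constant $f$, and $\Pr(\tau)\propto e^{\delta_{\tau,I}}$ gives $\delta_{\tau,I}$ plus a constant. By linearity the identity holds for $f(\tau)=\delta_{\tau,I}$, and there it reads $M(E)=\delta_{E,I}$.

## III. Decoding regimes as phases

From now on the Nishimori conditions hold, $E$ is drawn from the noise model, and $\langle\cdot\rangle$ is the average over $E$. The *free energy cost* of the logical operator $L_m$ is

$$
\Delta_m(E)=\frac1\beta\log\frac{Z_E}{Z_{EL_m}}\in(-\infty,+\infty].
$$

This is well defined almost surely. By Theorem 1, its Boltzmann factor is

$$
r_m:=e^{-\beta\Delta_m}=\frac{\Pr(\overline{EL_m})}{\Pr(\overline E)}.
$$

Multiplication by $L_m$ permutes the classes, so

$$
\langle r_m\rangle=\sum_{\overline E:\ \Pr(\overline E)>0}\Pr(\overline{EL_m})\le1.\tag{6}
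$$

### A. Counting competing classes

The mean of $\Delta_m$ can be dominated by rare syndromes, and may be infinite even above threshold [7]. Truncating the Boltzmann factors removes this problem and lets us work with one ordinary average.

**Definition 4** (Number of competing classes). Let

$$
w_m=\min\{1,r_m\},\qquad W=\sum_{m=0}^{K-1}w_m.
$$

A class at least as likely as the true one counts fully towards $W$, and a less likely class counts in proportion to its probability. Since $w_0=1$, we have $1\le W\le K$.

**Theorem 2** (Two-sided bound). *For any stabiliser or subsystem code with factored Pauli noise, under the Nishimori conditions,*

$$
\frac1P\ \le\ \langle W\rangle\ \le\ 1+K(1-P).\tag{7}
$$

*Proof.* Let $E$ have syndrome $s$. No class with this syndrome has probability above $z_s$. Hence $w_m\ge\Pr(\overline{EL_m})/z_s$, with equality if $\Pr(\overline E)=z_s$. Summing with Eq. (2) gives

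$$
W\ge\frac{\Pr(s)}{z_s},\qquad\text{with equality when decoding succeeds.}
$$

By Jensen's inequality and Eq. (3),

$$
\frac1{\langle W\rangle}\le\Big\langle\frac1W\Big\rangle\le\sum_s\Pr(s)\frac{z_s}{\Pr(s)}=P.
$$

For the upper bound, successes contribute exactly $\sum_sz_s\cdot\Pr(s)/z_s=1$ to $\langle W\rangle$, and failures contribute at most $K(1-P)$. ∎

### B. The threshold as a phase transition

Consider a sequence of codes and noise models with $n\to\infty$. In the terminology of Ref. [7], it is *below threshold* if $P\to1$, and *above threshold* if $P\to1/K$.

**Theorem 3** (Threshold and phases [7]). *Take a sequence of stabiliser or subsystem codes with factored Pauli noise, satisfying the Nishimori conditions, with $K$ and $\beta$ independent of $n$.*

*(a) It is below threshold if and only if $\Delta_m\to+\infty$ in probability for every $m\ne0$.*

*(b) It is above threshold if and only if $\Delta_m\to0$ in probability for every $m$.*

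*(c) If it is below threshold, then $\langle\Delta_m\rangle\to\infty$ for every $m\ne0$.*

*Proof.* Eq. (7) and $W\le K$ give $P\in[1/K,1]$. On this interval, both bounds in Eq. (7) decrease continuously and strictly from $K$ to $1$. Therefore

$$
\begin{aligned}
P\to1&\iff\langle W\rangle\to1\iff\langle w_m\rangle\to0\ \text{ for all }m\ne0,\\
P\to1/K&\iff\langle W\rangle\to K\iff\langle w_m\rangle\to1\ \text{ for all }m.
\end{aligned}
$$

A $[0,1]$-valued random variable tends in probability to an endpoint of the interval exactly when its mean does.

(a) Convergence $w_m\to0$ in probability is the same as $\Delta_m\to+\infty$ in probability.

(b) If $\Delta_m\to0$ in probability, then $w_m\to1$ in probability. Conversely, if $\langle w_m\rangle\to1$, then Eq. (6) gives

$$
\langle|1-r_m|\rangle=\langle1+r_m-2w_m\rangle\le2-2\langle w_m\rangle\to0.
$$

Thus $r_m\to1$, and so $\Delta_m\to0$, in probability.

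(c) We have $\beta\Delta_m=-\log r_m\ge-\log w_m-r_m$. Jensen's inequality and Eq. (6) give

$$
\beta\langle\Delta_m\rangle\ge-\log\langle w_m\rangle-1\to\infty.\tag{8}
$$

∎

Parts (a) and (b) are Lemma 2 of Ref. [7], and part (c) is its Lemma 1. The behaviours of $\Delta_m$ in (a) and (b) define the *ordered* and *disordered* phases.

Suppose now that the noise depends on a parameter $\theta$, and apply Theorem 3 at each value. The family is below threshold for $\theta<\theta_t$ and above it for $\theta>\theta_t$ exactly when the spin model is ordered for $\theta<\theta_t$ and disordered for $\theta>\theta_t$. So the threshold and this phase transition coincide whenever either exists.

### C. Extension: Growing numbers of logical classes

The same accounting gives a bound that does not involve $K$. Let $K\ge2$ and $w_*=\max_{m\ne0}w_m$. If decoding fails, another class is at least as likely as the true one, so $w_*=1$. If it succeeds, we use $w_*\le W-1$, and by the proof of Theorem 2 successes contribute $1-P$ to $\langle W-1\rangle$. Hence

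$$
1-P\le\langle w_*\rangle\le2(1-P).
$$

At fixed $\beta$, therefore, $P\to1$ if and only if $\min_{m\ne0}\Delta_m\to+\infty$ in probability, however fast $K$ grows. By Eq. (8), part (c) then holds uniformly in $m\ne0$. We make no corresponding claim for part (b).

### D. Relation to earlier arguments

Ref. [7] proves (c) by writing $\langle\Delta_m\rangle$ as a relative entropy and applying the log sum inequality. For (a) and (b), it passes to success probabilities conditioned on the syndrome, and converts between tolerances separately for each of the four implications. Here all five statements come from Eqs. (6) and (7), with no tolerances to choose.

Other works express the success probability through ratios of partition functions [6, 9]. The closest short argument we know is Theorem 2.3 of Bao [10], which characterises $P\to1$ by an exact formula for the failure probability. The costs there are measured from the *most likely* class, whereas Theorem 3 measures them from the *actual* error, so a further change of reference class is needed. Definition 4 uses the actual error from the start.

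Kim [11] compares optimal and near-optimal recovery through the two-sided bound of Barnum and Knill [12]. The two sides of that bound meet at perfect recovery but not at blind guessing. Those of Eq. (7) meet at both, which is why one inequality handles both phases.

Our ingredients have classical precedents. The quantity $w_m$ is a Metropolis acceptance probability, of the kind Bennett used to estimate free energy differences [13]. The converse in (b) is Scheffé's argument [14]. Finally, order the class probabilities of each syndrome as $z_{s,1}\ge\dots\ge z_{s,K}$. Then

$$
\langle W\rangle=\sum_s\sum_{a,b}\min\{z_{s,a},z_{s,b}\}=\sum_s\sum_a(2a-1)z_{s,a}=2G-1,
$$

where $G$ is Massey's mean number of guesses [15] needed to find the true class given the syndrome. In this form, Eq. (7) also follows from the sharp relations between guessing moments and error probability due to Sason and Verdú [16]. We therefore do not claim it as a new inequality about probability distributions. Our contribution is its short direct proof and its use as a single route to both phases.

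## IV. Conclusions

Under the Nishimori conditions, the mapping for correlated Pauli noise rests on two elementary facts. Character orthogonality makes each Gibbs weight an error probability, which gives the fundamental theorem. The inequality $W\ge\Pr(s)/z_s$, saturated whenever the optimal decoder succeeds, then identifies the two decoding regimes with the two phases for fixed $K$.

Neither fact uses locality, independence of errors, or commutativity of the generators. Since Eq. (7) holds at every size, it also turns an estimate of one bounded observable of the spin model into upper and lower bounds on the optimal success probability.
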